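\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cC}{\mathcal C}
\newcommand{\cT}{\mathcal T}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{Exact rates of model detection by block penalties\\ for the mode varying coefficient model}
\author{Claude}
\date{Autonomous unpublished manuscript}
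\maketitle

\begin{abstract}
Whether a coefficient function is constant is often decided by penalizing the nonconstant part of its spline expansion. Ma, Du and Wang do this in mode regression and prefer the $L_2$ norm to the $L_1$ norm, but both norms depend on a choice of basis. We find the smallest variation that can be detected, over all bases, when the penalty is a sum of Euclidean norms of blocks of size at most $b$. Its order is
\[
\max\Big\{\big[n(\log n+\sqrt{b\log n})\big]^{-t/(2t+1)},\ n^{-2t/(4t+1)}\Big\}.
\]
We assume H\"older smoothness $t>2$, a regular design, symmetric unimodal errors independent of the covariates, a fixed bandwidth, at most $n^{1/4}$ basis functions, and nonrandom tuning. Only the coefficient under study is penalized. The rate is attained together with the estimation rate $n^{-t/(2t+1)}$, by tuning that depends on $t$ and on the law of the covariates and errors. Under the same assumptions, a one-block SCAD estimator that keeps this estimation rate cannot detect below the order $n^{-t/(2t+1)}$ in any basis.
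\end{abstract}

\begin{quote}
\noindent{\sl MSC2020 subject classifications}: Primary 62G10; secondary 62G08, 62J07.
\end{quote}

\section{Introduction}
Let $(U_i,X_i,Y_i)$, $i=1,\ldots,n$, be independent observations from the varying coefficient model \cite{HT}
\begin{equation}
Y=X^\top\alpha(U)+\epsilon .
\end{equation}
Here $U\in[0,1]$, $X=(X^{(0)},\ldots,X^{(p)})^\top$ with $X^{(0)}=1$, and $\alpha=(\alpha_0,\ldots,\alpha_p)^\top$ consists of unknown functions of smoothness $t$. Model detection asks which of these functions are constant.

There are two common approaches. The first is to test. In Gaussian models the minimax separation rate is $n^{-2t/(4t+1)}$ \cite{IS}, and Fan, Zhang and Zhang \cite{FZZ} attain it for varying coefficients. The second is to penalize the nonconstant part of a coefficient, so that a single fit both detects and estimates. Tang, Wang, Zhu and Song \cite{TWZS} do this with splines and the $L_1$ norm, and Hu and Xia \cite{HX} with kernel smoothing. Lu, Zhang, Wang and Ran \cite{LZWR} use a group norm in a normalized spline basis.

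Ma, Du and Wang \cite{MDW} carry the second approach over to the mode regression criterion of Yao, Lindsay and Li \cite{YLL}. They transform the B-splines by a matrix $G$ that separates out the constant function, and apply the SCAD penalty \cite{FL} to the $L_2$ norm of the remaining coordinates. They state detection consistency for fixed coefficient functions and the estimation rate $n^{-t/(2t+1)}$. They also argue, with the support of simulations, that the $L_2$ norm is preferable to the $L_1$ norm because it groups the coordinates. However, $G$ is far from unique, and both norms change with it. This leaves open how much of the advantage is due to grouping, and how small a variation such a method can detect when $G$ is chosen as well as possible.

We answer these questions under conditions (C1)--(C4) below. These include symmetric unimodal errors independent of the covariates, nonrandom tuning and at most $n^{1/4}$ basis functions, and we penalize one coefficient at a time. Theorems \ref{t1} and \ref{t2} give the exact order of the best detection radius for group lasso penalties \cite{YL} with blocks of size at most $b$, for every $b$. In particular, no basis takes the $L_1$ norm below $(n\log n)^{-t/(2t+1)}$. The testing rate is reached exactly when $b$ is at least of order $n^{2/(4t+1)}/\log n$. Theorem \ref{t3} gives the limit of the one-block SCAD penalty of \cite{MDW}: if it keeps its estimation rate, it detects less than the best $L_1$ penalty.

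The closest earlier results that we know concern $b=1$. Kock and Preinerstorfer \cite{KP} study the supremum-norm test for $k$ independent coordinates. They show that it detects a common shift consistently if and only if the shift is of larger order than $(\log k)^{-1/2}$. De, Nadimpalli and Servedio \cite{DNS} show that the Gaussian measure of a polytope with $M$ facets changes at rate $O(\log M)$ under dilation; see also Nazarov \cite{Naz}. Our lower bound follows this idea, with polytopes replaced by intersections of cylinders over ellipsoids. The use of several blocks for estimation is classical \cite{Cai,YZ}, and a conflict between sparsity and risk is known in parametric models \cite{LP}. Our contribution is the detection rate over all bases and block sizes, and its attainment by a fit that keeps the estimation rate.

Section 2 defines the estimators and states the theorems. Section 3 compares the rates, and Section 4 concludes. The proofs are in the Appendix.

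\section{Main Results}
Let $\tilde B$ be the vector of $q$ B-splines of degree $d$ on $[0,1]$ with equally spaced knots. Let $G$ be \emph{any} invertible matrix such that $B=G\tilde B$ has the form $(1,\bar B^\top)^\top$. As in \cite{MDW}, we fit $\alpha_j$ by $\gamma_{j1}+\bar B^\top\gamma_{j*}$ and put
\[
Q(\gamma)=\sum_{i=1}^nK_h(Y_i-\Pi_i^\top\gamma),\qquad \Pi_i=X_i\otimes B(U_i),
\]
where $K_h$ is the $N(0,h^2)$ density.

\subsection{The penalized estimation via block penalties}
We study $\alpha_1$ and leave the other coefficients unpenalized. Partition $\gamma_{1*}$ into blocks $\gamma_{(1)},\ldots,\gamma_{(M)}$, take weights $\lambda_l>0$, and minimize
\begin{equation}\label{block}
-Q(\gamma)+n\sum_{l=1}^M\lambda_l\|\gamma_{(l)}\|_2 .
\end{equation}
A \emph{$b$-block procedure} is a choice of $q$, $G$, the weights, and a partition whose blocks have at most $b$ entries. Taking $b=1$ gives the weighted $L_1$ norms, and a single block gives the $L_2$ norm. A \emph{one-block SCAD procedure} instead minimizes
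\begin{equation}\label{scad}
-Q(\gamma)+np_\lambda(\|\gamma_{1*}\|_2),
\end{equation}
where $\lambda>0$, $p_\lambda(0)=0$, $p_\lambda'(x)=\min\{\lambda,(a\lambda-x)_+/(a-1)\}$, and $a>2$ is fixed. For $p=1$, this is the criterion of Step 1 in \cite[Section 2.1]{MDW}.

In both cases $\hat\gamma$ is any measurable choice of global minimizer, and $\hat\gamma=0$ if there is none. The fit $\hat\alpha_1$ is constant exactly when $\hat\gamma_{1*}=0$. Put $\Delta(\alpha)=\inf_{c\in\mathbb R}\|\alpha_1-c\|_{L_2}$. The detection error at radius $\rho$ is
\[
\cE(\rho)=\sup_{\alpha\in\cH:\,\Delta(\alpha)=0}\PP_\alpha(\hat\gamma_{1*}\ne0)
+\sup_{\alpha\in\cH:\,\Delta(\alpha)\ge\rho}\PP_\alpha(\hat\gamma_{1*}=0),
\]
where $\cH$ is the class in (C1). Random guessing has error one.

\subsection{Selection of parameters}
All tuning is nonrandom. Some such restriction is needed, since weights chosen to be very large or very small according to an external test would simply reproduce that test. The tuning may depend on $n$, $t$, $h$, the target error probability and the law of $(U,X,\epsilon)$. The lower bounds hold even with this knowledge, and the upper bound uses it.

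The procedure in Theorem \ref{t2} takes $q=\lfloor n^{1/4}\rfloor$ and $\lambda_l=\{\EE K_h'(\epsilon)^2/n\}^{1/2}$. It has two families of blocks. The first acts on a coarse space of dimension about $n^{1/(2t+1)}$ and carries the estimate. The second acts on a finer space and serves to detect variation there. The basis is nearly linearly dependent, which lets disjoint blocks of coordinates act as overlapping groups.

\subsection{Asymptotic Properties}
We use the following conditions.
\begin{enumerate}[(C1)]
\item The numbers $p\ge1$, $t>2$ and $H>0$ are fixed. The class $\cH$ consists of all $\alpha$ whose components have derivatives of orders $0,\ldots,\lceil t\rceil-1$ bounded by $H$, the last being H\"older continuous with exponent $t-\lceil t\rceil+1$ and constant $H$.
\item The density of $U$ is bounded above and away from zero on $[0,1]$. The vector $X$ is bounded, and the eigenvalues of $\EE(XX^\top\mid U=u)$ are bounded away from zero uniformly in $u$.
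\item The error is independent of $(U,X)$ and has a symmetric density that is nonincreasing on $(0,\infty)$. The law of $(U,X,\epsilon)$ and the bandwidth $h$ do not depend on $n$.
\item The degree $d\ge t-1$ is fixed, $q\le n^{1/4}$, and the tuning is nonrandom.
\end{enumerate}
No moment of $\epsilon$ is required. Condition (C4) allows both the choice $q\asymp n^{1/(2t+1)}$ of \cite{MDW} and the choice $q\asymp n^{2/(4t+1)}$ used in testing. Define
\[
D_n(b)=\log n+\sqrt{b\log n},\qquad
\rho_n(b)=\max\big\{(nD_n(b))^{-t/(2t+1)},\ n^{-2t/(4t+1)}\big\}.
\]

\begin{theorem}\label{t1}
Assume (C1)--(C4) and fix $\eta\in(0,1)$. There is $c>0$ such that, for all large $n$ and all integers $b\ge1$, every $b$-block procedure satisfies $\cE(c\rho_n(b))\ge1-\eta$.
\end{theorem}

\begin{theorem}\label{t2}
Assume (C1)--(C4) and fix $\eta\in(0,1)$. There is $C<\infty$ such that, for all large $n$ and all integers $b\ge1$, some $b$-block procedure satisfies both
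\begin{gather}
\cE(C\rho_n(b))\le\eta,\label{det}\\
\sup_{\alpha\in\cH}\PP_\alpha\big(\|\hat\alpha_1-\alpha_1\|_{L_2}>Cn^{-t/(2t+1)}\big)\le\eta.\label{est}
\end{gather}
If $b\ge n^{1/4}$, two blocks suffice for both properties, and one block suffices for \eqref{det} alone.
\end{theorem}

\begin{theorem}\label{t3}
Assume (C1)--(C4) and fix $\eta\in(0,1)$ and $A>0$. Let $\alpha_1^\circ(u)=Hu$ and $\alpha_j^\circ=0$ for $j\ne1$. There is $c>0$ such that, for all large $n$, every one-block SCAD procedure with
\begin{equation}\label{keep}
\PP_{\alpha^\circ}\big(\|\hat\alpha_1-\alpha_1^\circ\|_{L_2}\le An^{-t/(2t+1)}\big)\ge1/2
\end{equation}
satisfies $\cE(cn^{-t/(2t+1)})\ge1-\eta$.
\end{theorem}

\begin{remark}\label{rem}
Theorem \ref{t2} also holds with SCAD applied to each block. Multiply $\bar B$ and all $\lambda_l$ by one constant, so that $\lambda_l^2>K_h(0)$ for every $l$. This does not change \eqref{block} as a function of the fitted curves. If some $\|\gamma_{(l)}\|_2\ge\lambda_l$, then both \eqref{block} and its SCAD version are positive, whereas both are negative at $\gamma=0$. Elsewhere they agree, so they have the same global minimizers.
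\end{remark}

\section{Comparison of the rates}
Table \ref{tab} collects the consequences of the theorems and Remark \ref{rem}. Write $b^*=n^{2/(4t+1)}/\log n$.

\begin{table}[h]\centering
\caption{Order of the best detection radius over all bases, under (C1)--(C4)}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}\hline
Penalty & Detection alone & With the estimation rate \eqref{est}\\ \hline
$L_1$ norm, or $b\le\log n$ & $(n\log n)^{-t/(2t+1)}$ & the same\\
$\log n\le b\le b^*$ & $(n\sqrt{b\log n})^{-t/(2t+1)}$ & the same\\
$b\ge b^*$ & $n^{-2t/(4t+1)}$ & the same\\
Two blocks & $n^{-2t/(4t+1)}$ & the same\\
One-block SCAD & at most $n^{-2t/(4t+1)}$ & at least $n^{-t/(2t+1)}$\\ \hline
\end{tabular}
\end{table}

For example, take $t=3$ and cubic splines. For detection alone, the best $L_1$ penalty reaches $(n\log n)^{-3/7}$ and the best $L_2$ penalty reaches $n^{-6/13}$. This supports the preference expressed in \cite{MDW} by a power of $n$. If the fit must also estimate at rate $n^{-3/7}$, the order is reversed: the $L_1$ rate is unchanged, while one block cannot go below $n^{-3/7}$. Two blocks estimate at rate $n^{-3/7}$ and detect at rate $n^{-6/13}$.

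\section{Conclusion}
Under (C1)--(C4), the largest permitted block size determines how small a variation a group lasso penalty can detect. Theorem \ref{t2} shows that the lower bound is exact. It is not a practical recommendation, since its basis is ill conditioned and depends on the design distribution.

Our results do not cover data-dependent weights, such as the adaptive weights of \cite{TWZS} or the SIC tuning of \cite{MDW}. Nor do they cover errors that are skewed or depend on the covariates. We have not proved Theorem \ref{t1} for global minimizers of blockwise SCAD in arbitrary bases.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Constants $c,C$ may depend on the fixed quantities in (C1)--(C4) and on $\eta$, $A$ and $a$. All $o(1)$ and $O_p$ terms are uniform over the procedures and the coefficient functions under consideration.

Write $|\cdot|$ for the norm of $L_2(\PP_{U,X})$, and also for Euclidean norms. By (C2), $|x^\top g(u)|^2\asymp\sum_j\|g_j\|_{L_2}^2$. Let $\cV$ be the space of functions $x^\top g(u)$ whose components $g_j$ are splines. Let $\cV_0$ be the subspace on which $g_1$ is constant, and let $\cW$ be its orthogonal complement in $\cV$. A subspace used as a subscript denotes orthogonal projection. Then $\dim\cW=q-1$, and for $f=x^\top g\in\cV$,
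\begin{equation}\label{basic}
|f_\cW|\asymp\inf_c\|g_1-c\|_{L_2},\qquad \|f\|_\infty\le C\sqrt q\,|f|.
\end{equation}
Each component of $\alpha\in\cH$ is within $Cq^{-t}$ of a spline in supremum norm \cite{Sch}. We call $\alpha$ \emph{resolved} if each component is within $n^{-3/8}$ of a spline in that norm.

Put $m(s)=\EE K_h(\epsilon-s)$. By (C3), the law of $\epsilon$ is a mixture of uniform laws on intervals $[-v,v]$. For such a uniform law, $m'(s)=\{K_h(v+s)-K_h(v-s)\}/(2v)$. Hence $m$ is even and strictly decreasing on $(0,\infty)$, and $F:=-m''(0)>0$. It follows that
\begin{equation}\label{pop}
c\min(s^2,1)\le m(0)-m(s)\le Cs^2 .
\end{equation}
Let $\psi=-K_h'/F$ and $\sigma^2=\EE\psi(\epsilon)^2$, so that $\EE\psi(\epsilon)=0$ and $\EE\psi'(\epsilon)=1$. We write the fitted function as $\sigma\theta/\sqrt n$ with $\theta\in\cV$, and define
\begin{gather*}
L(\theta)=-\frac1{F\sigma^2}\sum_{i=1}^nK_h\big(Y_i-\sigma n^{-1/2}\theta(U_i,X_i)\big),\\
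\theta^0=\sqrt n\,\sigma^{-1}x^\top\alpha(u),\qquad\theta^*=\theta^0_\cV,\qquad\mu=\theta^0_\cW .
\end{gather*}
After division by $F\sigma^2$, both criteria have the form $L(\theta)+\pen(\theta_\cW)$. We write $\hat w=\hat\theta_\cW$. Then $\hat\gamma_{1*}=0$ if and only if $\hat w=0$.

For \eqref{block}, identify $\cW$ isometrically with $\mathbb R^{q-1}$. Let $R$ be the matrix whose $i$th row is $\sqrt n\lambda_l(F\sigma)^{-1}(x^{(1)}\bar B_i)_\cW$, where $l$ is the block containing $i$. Let $R_l$ be its blocks of rows. Then $\pen(w)=\sum_l|(R^{-\top}w)_{(l)}|$, which is the support function of
\begin{equation}\label{dual}
\cC=\{z\in\cW:\ |R_lz|\le1\text{ for all }l\}.
\end{equation}
As $G$ varies, $R$ runs through all invertible matrices.

\begin{lemma}\label{l1}
Let $\alpha$ be resolved. On an enlarged probability space there is a standard Gaussian vector $Z$ in $\cV$ such that the following hold with probability $1-o(1)$. First, $|Z|\le Cn^{1/8}$. Second, for all $\theta\in\cV$, with $y=\theta^*+Z$ and $s=|\theta-\theta^*|$,
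\begin{align}
|\nabla L(\theta)-(\theta-y)|&\le(n^{-1/8}+n^{-3/8}s^2)\log n,\label{grad}\\
L(\theta)-L(\theta^*)&\ge c\min(s^2,n^{2/3})-Cn^{1/4},\label{low}\\
L(\theta)-L(\theta^*)&\le s^2+Cn^{1/4}\qquad\text{if }s\le n^{1/3}.\label{up}
\end{align}
\end{lemma}

Put $\delta=n^{-1/9}$. When $s=O(n^{1/8})$, the right side of \eqref{grad} is at most $\delta$ for large $n$. When $s\le n^{1/3}$, it is $o(1)(1+s)$.

\begin{proof}
Let $\phi_i$ be the vector of values at $(U_i,X_i)$ of an orthonormal basis of $\cV$. By \eqref{basic}, $|\phi_i|\le Cn^{1/8}$. Put $r=\theta^0-\theta^*$ and $v=\theta-\theta^0$, and let $r_i,v_i$ be their values at $(U_i,X_i)$. Then $r\perp\cV$ and $|r|\le Cn^{1/8}$. Since $\psi''$ is bounded, Taylor's formula gives
\[
\nabla L(\theta)=-S+\hat I(\theta-\theta^*)-T+\mathrm{Rem},\qquad
|\mathrm{Rem}|\le Cn^{-3/8}\,\frac1n\sum_iv_i^2,
\]
where
\[
S=\frac1{\sigma\sqrt n}\sum_i\psi(\epsilon_i)\phi_i,\quad
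\hat I=\frac1n\sum_i\psi'(\epsilon_i)\phi_i\phi_i^\top,\quad
T=\frac1n\sum_i\psi'(\epsilon_i)r_i\phi_i .
\]
The quantities $T$, $\hat I-I$ and $n^{-1}\sum_i\phi_i\phi_i^\top-I$ are centered. Their Euclidean or Frobenius norms have second moments $O(n^{-1/2})$. Also $n^{-1}\sum_ir_i^2=O_p(n^{1/4})$.

We use the following theorem of Zhai \cite[Theorem 1.1]{Zhai}. For centered i.i.d.\ vectors in $\mathbb R^N$ of norm at most $\beta$, the quadratic Wasserstein distance between their normalized sum and the Gaussian vector with the same covariance is at most $5\sqrt N\beta(1+\log n)/\sqrt n$. So we can couple $S$ and $Z$ with $|S-Z|=O_p(n^{-1/4}\log n)$. These bounds and the inequality $2n^{-1/4}s\le n^{-1/8}+n^{-3/8}s^2$ give \eqref{grad}. The bound on $|Z|$ is Gaussian concentration.

For $s\le n^{1/3}$, integrating \eqref{grad} gives
\[
L(\theta)-L(\theta^*)=s^2/2-\langle Z,\theta-\theta^*\rangle+o(1)(s+s^2).
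\]
This proves \eqref{low} and \eqref{up} in that range.

Now let $s>n^{1/3}$. By \eqref{basic}, the square of $n^{1/3}(\theta-\theta^*)/s$ is bounded by $Cn^{11/12}\le n$. Hence $\EE\min\{(\theta-\theta^*)^2,n\}\ge n^{2/3}$. Since $\min\{(\theta-\theta^*)^2,n\}\le2\min(v^2,n)+2r^2$, inequality \eqref{pop} yields
\[
\EE L(\theta)-\EE L(\theta^*)\ge c\,\EE\min(v^2,n)-C|r|^2\ge cn^{2/3}.
\]
The function $K_h$ is a mixture of indicators of symmetric intervals. The sets $\{|Y-f(U,X)|\le x\}$, with $f\in\cV$ and $x>0$, have VC dimension $O(q)$. The VC maximal inequality therefore gives $\sup_\theta|L-\EE L|=O_p(\sqrt{nq})=O_p(n^{5/8})$. As $5/8<2/3$, \eqref{low} follows.
\end{proof}

\begin{lemma}\label{l2}
Let $\pen\ge0$ be continuous with $\pen(0)=0$, and put
\[
\cC=\{z\in\cW:\ \langle z,w\rangle\le|w|^2/2+\pen(w)\text{ for all }w\in\cW\}.
\]
For the penalty in \eqref{block}, this is the set \eqref{dual}. If $\alpha$ is resolved and $|\mu|=O(n^{1/8})$, then
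\[
\PP_\alpha(\hat w=0)=\PP(\mu+Z_\cW\in\cC)+o(1).
\]
\end{lemma}

\begin{proof}
If $\pen$ is a norm, letting $w\to0$ along rays shows that $\cC$ is its dual ball. In general, $\cC=\{\Lambda\le0\}$, where
\[
\Lambda(z)=\sup_{w\ne0}\frac{\langle z,w\rangle-|w|^2/2-\pen(w)}{|w|}.
\]
Work on the event of Lemma \ref{l1} and put $z=\mu+Z_\cW$. The point $\theta^*-\mu$ has zero penalty. By \eqref{low} and \eqref{up}, a global minimizer exists and $|\hat\theta-\theta^*|=O(n^{1/8})$. For $w\in\cW$ with $|w|=O(n^{1/8})$, \eqref{grad} gives
\[
\big|L(\hat\theta_{\cV_0}+w)-L(\hat\theta_{\cV_0})-|w|^2/2+\langle z,w\rangle\big|\le\delta|w| .
\]
If $\hat w\ne0$, taking $w=\hat w$ shows that $\Lambda(z)\ge-\delta$. If $\hat w=0$, then $\Lambda(z)\le\delta$, because the display covers $|w|\le2|z|$ and the ratio is negative for larger $w$. So the events $\{\hat w=0\}$ and $\{z\in\cC\}$ differ only where $|\Lambda(z)|\le\delta$.

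The function $\Lambda$ is a finite supremum of affine functions with unit slopes. It is therefore convex, and $|\nabla\Lambda|=1$ wherever it is differentiable. Ball's theorem \cite{Ball} bounds the Gaussian surface area of any convex body in $\mathbb R^N$, $N\ge2$, by $4N^{1/4}$. The coarea formula gives $\PP(|\Lambda(\mu+Z_\cW)|\le\delta)\le8\delta q^{1/4}=o(1)$.
\end{proof}

In the next two lemmas, $Z$ denotes a standard Gaussian vector of the relevant dimension.

\begin{lemma}\label{l3}
Let $A_1,\ldots,A_M$ be positive semidefinite matrices of rank at most $b$, where $M\le n$ and $n\ge2$. Put $\cC=\{z:z^\top A_lz\le1\text{ for all }l\}$. For every $s>0$,
\[
\PP(Z\in e^s\cC\setminus\cC)\le CsD_n(b)+1/n,
\]
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
We may assume that the $A_l$ are distinct and nonzero. For a vector field $V$, write $\mathsf DV=\langle z,V\rangle-\dv V$. Fix $\varepsilon>0$ and let
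\[
\Psi(v)=(|v|^2+\varepsilon^2)^{1/2},\qquad V_l(z)=(\nabla\Psi)(A_lz)=A_lz/\Psi(A_lz).
\]

We first bound $\mathsf DV_l$. Use coordinates in which $A_l$ is diagonal with entries $a_1\ge a_2\ge\cdots$, and put $W(z)=\sum_{j\ge2}a_j(z_j^2-1)$. We have $\dv V_l=(\operatorname{tr}A_l-V_l^\top A_lV_l)/\Psi(A_lz)$ and $|V_l|\le1$. Hence
\[
\mathsf DV_l\le\{a_1z_1^2+W(z)\}/\Psi(A_lz).
\]
Now $a_1z_1^2\le|A_lz||z_1|$. Since $W$ is convex and $|\nabla W|\le2|A_lz|$, we also have $W(z)\le2|A_lz|\dist(z,\{W\le0\})$. Therefore
\[
\mathsf DV_l\le H_l:=|z_1|+2\dist(z,\{W\le0\}).
\]
The variable $W(Z)$ is centered and satisfies $\EE W^4\le15(\EE W^2)^2$. By H\"older's inequality, $\PP(W\le0)\ge1/60$. Gaussian concentration then gives $\PP(H_l>x)\le Ce^{-cx^2}$, and so $\EE\max_lH_l\le C\sqrt{\log n}$.

Next we combine the fields. For $\beta>0$, let $\pi_l(z)$ be probability weights proportional to $\exp(\beta z^\top A_lz/2)$, and put $V=\sum_l\pi_lV_l$. Then
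\[
\dv V=\sum_l\pi_l\dv V_l+\frac\beta2\sum_{l,l'}\pi_l\pi_{l'}\langle V_l-V_{l'},A_lz-A_{l'}z\rangle .
\]
The last sum is nonnegative because $\Psi$ is convex. Thus $\mathsf DV\le\max_lH_l$.

Put $T(z)=\max_l(z^\top A_lz)^{1/2}$ and $\chi=\min\{1,(\log T)_+/s\}$. The function $\chi$ is Lipschitz with values in $[0,1]$. Gaussian integration by parts gives
\[
\EE\langle\nabla\chi,V\rangle=\EE(\chi\,\mathsf DV)\le C\sqrt{\log n}.
\]
Let $\beta\to\infty$ and then $\varepsilon\to0$, using bounded convergence. The index $l$ that attains $T$ is almost surely unique. The limiting integrand vanishes almost everywhere outside $\{1<T<e^s\}$. On that set it equals
\[
\frac{|A_lz|}{s\,z^\top A_lz}\ge\frac1{s|P_lz|},
\]
where $P_l$ is the projection onto the range of $A_l$. Finally, $\max_l|P_lZ|\le\sqrt b+2\sqrt{\log n}$ except with probability at most $M/n^2$. This proves the lemma.
\end{proof}

\begin{lemma}\label{l4}
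Fix $\eta\in(0,1)$. For all large integers $k$ and all $b\ge1$, there are $k'\in[k,2k]$ and sets $\cT,\cB\subset\mathbb R^{k'}$ with the following properties. Each set has the form $\{z:|R_lz|\le1\text{ for all }l\}$, where every $R_l$ has at most $b$ rows and there are at most $k^{10/9}$ rows in total. Moreover:
\begin{enumerate}[(1)]
\item $\PP(Z\in\cT)\ge1-\eta$, and $\PP(\mu+Z\in\cT)\le\eta$ whenever $|\mu|^2\ge C\{k/D_k(b)+\sqrt k\}$.
\item $\PP(Z\in\cB)=1-o(1)$, and $|z|\le C\sqrt k$ on $\cB$.
\end{enumerate}
\end{lemma}

\begin{proof}
We construct $\cT$ in three cases.

\emph{Case 1: $b\ge k$.} Take $k'=k$ and the ball $|z|^2\le k+C\sqrt k$. Chebyshev's inequality gives (1).

\emph{Case 2: $b\le k^{29/30}$.} Take $M=\lceil k/b\rceil$ disjoint groups of $b$ coordinates, so that $k'=Mb$. Require the squared norm of each group to be at most $u$, where $\PP(\chi_b^2>u)=\eta/M$. Then $\PP(Z\in\cT)\ge1-\eta$. For $x>0$ we have the lower tail estimate \cite{ZZ}
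\[
\PP(\chi_b^2\ge b+x)\ge c\exp\{-C\min(x,x^2/b)\}.
\]
Together with $M\ge k^{1/30}$, it shows that $u-b\ge cD_k(b)$.

For the power we use a log-concavity property of the chi-square family; compare \cite{FR}. Write
\[
F_j=\PP(\chi_{b+2j}^2\le u)=\sum_{i\ge j}\pi_i,\qquad
\pi_i=\frac{e^{-u/2}(u/2)^{b/2+i}}{\Gamma(b/2+i+1)}.
\]
The ratios $\pi_{i+1}/\pi_i$ decrease, so $F_j/\pi_j$ decreases. Hence $F_{j+1}/F_j\le1-\pi_0/F_0\le1-\pi_0$. A group with noncentrality $\nu$ satisfies its constraint with probability $\EE F_N$, where $N$ is Poisson with mean $\nu/2$. This probability is at most $e^{-\nu\pi_0/2}$. Also
\[
\pi_0=\EE\big[(\chi_b^2/b-1)1\{\chi_b^2>u\}\big]\ge\frac{\eta(u-b)}{Mb}.
\]
By independence of the groups, $\PP(\mu+Z\in\cT)\le\exp\{-c\eta D_k(b)|\mu|^2/k\}$. This gives (1).

\emph{Case 3: $k^{29/30}<b<k$.} Here we use overlapping groups. Choose a power of two $r$ with $2k/b\le r<4k/b$. Let $N=r^j$ be the smallest power of $r$ that is at least $k^{1/15}$, so that $N\le4k^{1/10}$. Take $N$ cells of $\ell=\lceil k/N\rceil$ coordinates each, indexed by the affine space $\mathbb F_r^j$. Thus $k'=N\ell\le2k$.

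Each affine hyperplane $S$ defines a group of $k'/r\le b$ coordinates. The number $M$ of hyperplanes lies in $[N,2N]$, so there are at most $8k^{11/10}\le k^{10/9}$ rows. For $x\in\mathbb R^N$ put $T(x)=\max_S\sum_{i\in S}x_i$. Let $\cT$ be the set of points whose vector $x$ of squared cell norms satisfies $T(x)\le u$, with $u$ chosen below.

When $\mu=0$, the squared cell norms $W_i$ are independent $\chi_\ell^2$ variables. By the $L_1$ Berry--Esseen bound, they can be coupled with independent standard normal variables $g_i$ so that $\EE|W_i-\ell-\sqrt{2\ell}g_i|\le C$. Write
\[
\sum_{i\in S}g_i=\frac1r\sum_ig_i+\zeta_S .
\]
The $\zeta_S$ have a common variance $v^2\le N/r$. For $S\ne S'$, their covariance is $|S\cap S'|-N/r^2\le0$. The union bound and Slepian's inequality give
\[
1-M\{1-\Phi(x)\}\le\PP(\max_S\zeta_S\le vx)\le\Phi(x)^M .
\]
So $\max_S\zeta_S/v$ is within $O_p((\log M)^{-1/2})$ of a nonrandom number. Consequently, for some nonrandom $u_0$,
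\begin{equation}\label{conc}
T(W)=u_0+O_p(\omega),\qquad\omega=\sqrt k/r+\sqrt{k/(r\log k)}.
\end{equation}
The coupling error is $O_p(N)$ and is absorbed in this bound. Take $u=u_0+C_1\omega$, with $C_1$ so large that $\PP(|T(W)-u_0|\ge C_1\omega)\le\eta/2$.

For general $\mu$, the Poisson representation of noncentral chi-square variables writes the squared cell norms as $W+\Xi$. Here $\Xi$ is independent of $W$, and $\sum_i\Xi_i$ has mean $|\mu|^2$ and variance $4|\mu|^2$. We now use the averaging argument of Mudholkar \cite{Mud}. The vector $W$ has a log-concave density and $T$ is convex. By Pr\'ekopa's theorem, $x\mapsto\PP\{T(W+x)\le u\}$ is log-concave. This function is also invariant under the translations of $\mathbb F_r^j$, which permute the cells transitively. Replacing $x$ by its average over these translations can only increase it. Therefore
\[
\PP(\mu+Z\in\cT)\le\PP\Big\{T(W)+\frac1r\sum_i\Xi_i\le u\Big\}.
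\]
By \eqref{conc} and Chebyshev's inequality, this is at most $\eta$ when $|\mu|^2\ge4C_1r\omega$ and $k$ is large. Since $r\omega\le\sqrt k+4k/D_k(b)$, property (1) follows.

It remains to construct $\cB$. Split the $k'$ coordinates into $O(k/\log k)$ groups of length at most $(\log k)/20$. In each group take a $1/2$-net of the unit sphere with at most $5^{(\log k)/20}\le k^{1/12}$ points. Require $|\langle v,z\rangle|\le2\sqrt{\log k}$ for every net point $v$. These are at most $k^{10/9}$ constraints of one row each, and $Z$ violates each with probability at most $2k^{-2}$. On $\cB$, every group has norm at most $4\sqrt{\log k}$. This gives (2).
\end{proof}

\noindent{\bf Proof of Theorem \ref{t1}}

Fix a nonzero smooth function $\varphi$ supported in $(0,1)$ with $\int\varphi=0$. For an integer $J$, a number $\kappa\in(0,1]$ and $\xi\in[-1,1]^J$, let
\begin{equation}\label{bumps}
\alpha^\xi_1(u)=\kappa J^{-t}\sum_{i=1}^J\xi_i\varphi(Ju-i+1),\qquad\alpha^\xi_j=0\quad(j\ne1).
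\end{equation}
We scale $\varphi$ so that all these functions belong to $\cH$. Then $\Delta(\alpha^\xi)=c\kappa J^{-t-1/2}|\xi|$. The corresponding mean is $\mu=\Gamma\xi$, where $\Gamma$ is linear and
\[
\|\Gamma\|^2\le\tau:=C\kappa^2nJ^{-2t-1}.
\]
If $J\ge n^{1/(2t+1)}$, then $\|\alpha_1^\xi\|_\infty\le Cn^{-2/5}$. So $\alpha^\xi$ is resolved for every $q$, $|\mu|\le Cn^{1/10}$, and Lemma \ref{l2} applies.

Take $J=\lceil\rho_n(b)^{-1/t}\rceil$. Let $g\sim N(0,I_J)$, and let $\xi$ have the law of $g$ conditioned on $[-1,1]^J$. Both are taken independent of $Z$. The Khatri--\v Sid\'ak inequality \cite{Kha,Sid} says that a symmetric convex set and a symmetric slab are positively correlated under a centered Gaussian law. Applying it to the slabs $|g_i|\le1$ in turn gives
\[
\PP(Z_\cW+\Gamma\xi\in\cC)\ge\PP(Z_\cW+\Gamma g\in\cC).
\]
We claim that the right side is at least $\PP(Z_\cW\in\cC)-C\kappa^2-1/n$.

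Suppose first that $\rho_n(b)=(nD_n(b))^{-t/(2t+1)}$. Then $\tau D_n(b)\le C\kappa^2$. By Anderson's inequality \cite{And}, increasing the covariance of a centered Gaussian vector lowers the probability of a symmetric convex set. So the right side is at least $\PP(\sqrt{1+\tau}\,Z_\cW\in\cC)$. Lemma \ref{l3}, with $A_l=(1+\tau)R_l^\top R_l$ and $e^s=\sqrt{1+\tau}$, proves the claim.

Otherwise $\rho_n(b)=n^{-2t/(4t+1)}$, and $\tau\sqrt J\le C\kappa^2$. The Kullback--Leibler divergence of $N(0,I+\Gamma\Gamma^\top)$ from $N(0,I)$ is at most $J\tau^2/4$. Pinsker's inequality proves the claim.

By the law of large numbers, $\Delta(\alpha^\xi)\ge c\kappa\rho_n(b)$ with probability $1-o(1)$. Apply Lemma \ref{l2} at $\alpha=0$ and at each $\alpha^\xi$, and average over $\xi$. This gives
\[
\cE(c\kappa\rho_n(b))\ge1-\PP(Z_\cW\in\cC)+\PP(Z_\cW+\Gamma\xi\in\cC)-o(1)\ge1-C\kappa^2-o(1).
\]
The constants do not depend on $\kappa$. Taking $\kappa$ small completes the proof. \hfill$\square$

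\bigskip
\noindent{\bf Proof of Theorem \ref{t2}}

It suffices to obtain the bounds with $5\eta$ in place of $\eta$. Take $q=\lfloor n^{1/4}\rfloor$. Then $\sqrt nq^{-t}\to0$, and every $\alpha\in\cH$ is resolved. By \eqref{basic},
\begin{equation}\label{mu}
c\sqrt n\Delta(\alpha)-o(1)\le|\mu|\le C\sqrt n\Delta(\alpha)+o(1).
\end{equation}
For $d<k\le q$, let $E(k)$ consist of the vectors $(x^{(1)}g)_\cW$, where $g$ ranges over the spline space of dimension $k$. Then $\dist(\mu,E(k))\le C\sqrt nk^{-t}$. Put
\[
k_0=\lceil n^{1/(2t+1)}\rceil,\qquad k_1=\lceil\rho_n(b)^{-1/t}\rceil .
\]
For large $n$ we have $k_0\le k_1\le n^{2/9}$.

\emph{Step 1: the basis.} Apply Lemma \ref{l4} with $k_0$ to get $\cT_0$ and $\cB$, and with $k_1$ to get $\cT_1$. Choose orthogonal subspaces $E_0,E_1\subset\cW$, of dimensions $k_0'$ and $k_1'$, such that $E_0\supset E(k_0)$ and $E_0\oplus E_1\supset E(k_1)$. Using orthonormal coordinates in each, put
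\[
\cC^0=\{z\in\cW:\ z_{E_0}\in\cT_0\cap\cB,\ z_{E_1}\in\cT_1\}.
\]
Then $\PP(Z_\cW\in\cC^0)\ge1-2\eta-o(1)$. The constraints use at most $3n^{20/81}$ rows, which is less than $q-1$ for large $n$. Add zero rows, each as its own block, to obtain a square matrix $R^0$.

Take an invertible $R$ with $\|R-R^0\|\le\varepsilon$. It defines a $b$-block procedure and a set $\cC$ by \eqref{dual}. Let $P_\cC$ denote the nearest-point map onto $\cC$. The points $P_\cC z$ and $P_{\cC^0}z$ have norm at most $|z|$, and each is within $\varepsilon|z|^2$ of the other set. Adding their variational inequalities gives $|P_\cC z-P_{\cC^0}z|^2\le2\varepsilon|z|^3$. Also, as $\varepsilon\to0$ with $n$ fixed, the indicator of $\cC$ tends to that of $\cC^0$ almost everywhere. We may therefore fix $\varepsilon$ so that, for all $|z|\le n$,
\begin{equation}\label{pert}
|P_\cC z-P_{\cC^0}z|\le1,\qquad\PP(z+Z_\cW\in\cC\,\triangle\,\cC^0)\le1/n .
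\end{equation}

\emph{Step 2: estimation.} Work on the event of Lemma \ref{l1}, intersected with $\{Z_\cW\in\cC^0\}$. The minimizer of $|\theta-y|^2/2+\pen(\theta_\cW)$ is
\[
\tilde\theta=\prox(y):=y-P_\cC y_\cW,
\]
and the map $\prox$ is 1-Lipschitz. Put $\tilde w=\tilde\theta_\cW$. By \eqref{pert}, $\tilde w$ is within distance one of $w^0=y_\cW-P_{\cC^0}y_\cW$.

The set $\cC^0$ is the product of a set in $E_0$ and a set in $E'=\cW\ominus E_0$. The component of $w^0-\mu$ in $E_0$ is the difference of two points of $\cB$, so its norm is at most $C\sqrt{k_0}$. The norm of $w^0_{E'}$ is the distance from $\mu_{E'}+Z_{E'}$ to a set containing $Z_{E'}$. It is thus at most $|\mu_{E'}|\le C\sqrt nk_0^{-t}\le C\sqrt{k_0}$. Hence $|\tilde w-\mu|\le C\sqrt{k_0}$ and $|\tilde\theta-\theta^*|\le Cn^{1/8}$. Since $y-\tilde\theta$ is a subgradient of the norm $\pen$ at $\tilde w$,
\[
\pen(\tilde w)=\langle y-\tilde\theta,\tilde w\rangle\le Cn^{5/8}.
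\]

Comparison with $\tilde\theta$ in \eqref{low} and \eqref{up} shows that a global minimizer exists, and that $s=|\hat\theta-\theta^*|\le n^{1/3}$. Its first-order condition reads $\hat\theta=\prox(y+e)$, where $|e|$ is bounded by the right side of \eqref{grad}. Thus $s\le Cn^{1/8}+o(1)(1+s)$, and so $s\le Cn^{1/8}$. It follows that $|\hat\theta-\tilde\theta|\le|e|\le\delta$, and
\begin{equation}\label{err}
|\hat\theta-\theta^*-Z_{\cV_0}|\le C\sqrt{k_0}.
\end{equation}
The map $x^\top g\mapsto g_1$ is bounded into $L_2[0,1]$ and has rank one on $\cV_0$. The image of $Z_{\cV_0}$ therefore has norm $O_p(1)$. Since $|\theta^*-\theta^0|=o(1)$, we conclude that $\|\hat\alpha_1-\alpha_1\|_{L_2}\le C\sqrt{k_0/n}$ with probability at least $1-2\eta-o(1)$. This is \eqref{est}.

\emph{Step 3: detection.} If $\Delta(\alpha)=0$, then $|\mu|=o(1)$ by \eqref{mu}. Lemma \ref{l2} and \eqref{pert} give $\PP_\alpha(\hat w\ne0)\le2\eta+o(1)$.

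Now let $\Delta(\alpha)\ge C_2\rho_n(b)$. If $|\mu|>n^{1/8}$, then \eqref{err} implies $\hat w\ne0$, because $\sqrt{k_0}\le n^{1/9}$. Suppose instead that $|\mu|\le n^{1/8}$. By \eqref{mu} and the choice of $E_1$,
\[
|\mu_{E_0}|+|\mu_{E_1}|\ge(cC_2-C)\sqrt n\,\rho_n(b).
\]
The definition of $\rho_n(b)$ gives $n\rho_n(b)^2\ge c\{k_1/D_n(b)+\sqrt{k_1}\}$. Also $D_{k_0}(b)\asymp D_{k_1}(b)\asymp D_n(b)$. For large $C_2$, Lemma \ref{l4}(1) therefore applies to $\cT_0$ or to $\cT_1$. By Lemma \ref{l2} and \eqref{pert}, $\PP_\alpha(\hat w=0)\le\eta+o(1)$. This proves \eqref{det}.

Finally, let $b\ge n^{1/4}$. Then $\cT_0$ and $\cT_1$ are balls, and $\cT_0$ can serve as $\cB$. Joining the zero rows to the last block leaves two blocks. For one block, replace $k_0$ by $k_1$ and omit $E_1$. The bound \eqref{err} and Step 3 remain valid with this value of $k_0$. \hfill$\square$

\bigskip
\noindent{\bf Proof of Theorem \ref{t3}}

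For \eqref{scad} we can write $\pen(w)=P(\|w\|_\Omega)$, where $\|w\|_\Omega^2=w^\top\Omega w$ and $\Omega$ is positive definite. The function $P$ is concave, nondecreasing and continuously differentiable. For some $s_0>0$, it satisfies $P(s)=s$ on $[0,s_0]$ and is constant on $[as_0,\infty)$. Let $\omega_1\le\omega_2\le\cdots$ be the eigenvalues of $\Omega$. Since $P(s)\le s$, the set in Lemma \ref{l2} satisfies
\[
\cC\subset\cC':=\{z:z^\top\Omega^{-1}z\le1\}.
\]
If $\PP(Z_\cW\in\cC)\le\eta/2$, the error at $\alpha=0$ already proves the theorem. So assume the contrary. Then $\omega_1\ge c$.

Let $k_0=n^{1/(2t+1)}$ and $k=\lceil C_1k_0\rceil$, with a large constant $C_1\ge1$. Let $E$ be the span of the first $\min(k,q-1)$ eigenvectors. We claim that
\begin{equation}\label{blind}
\PP(\mu+Z_\cW\in\cC)\ge\PP(Z_\cW\in\cC)-o(1)\qquad\text{if }\mu\in\cW,\ \mu\perp E,\ |\mu|\le n^{1/8}.
\end{equation}
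This is trivial if $q-1\le k$, so suppose that $q-1>k$.

Consider data generated by $\alpha^\circ$. This coefficient vector is a spline, and its mean $\mu^\circ$ satisfies $|\mu^\circ|\asymp\sqrt n$. With probability $1-o(1)$, the distance from $Z_E$ to the span of $(\Omega\mu^\circ)_E$ is at least $\sqrt k/2$. Fix an outcome at which this event, the event in \eqref{keep} and the event of Lemma \ref{l1} all hold.

By \eqref{basic}, $|\hat w-\mu^\circ|\le C\sqrt{k_0}$, where $C$ does not depend on $C_1$. In particular $\hat w\ne0$, so $\hat\theta$ is a global minimizer. The point $\theta^*+\hat w-\mu^\circ$ has the same penalty as $\hat\theta$. Hence \eqref{low} and \eqref{up} give $|\hat\theta-\theta^*|\le Cn^{1/8}$. By \eqref{grad}, the first-order condition is
\begin{equation}\label{foc}
\hat w+\tau\Omega\hat w=\mu^\circ+Z_\cW+e,\qquad|e|\le\delta,\qquad
\tau=P'(\|\hat w\|_\Omega)/\|\hat w\|_\Omega\ge0 .
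\end{equation}
Equivalently, $(I+\tau\Omega)(\hat w-\mu^\circ)=Z_\cW-\tau\Omega\mu^\circ+e$. If $\tau\omega_k\le1$, projecting onto $E$ gives $\sqrt k/2\le2C\sqrt{k_0}+\delta$. This is false for large $C_1$, so $\tau\omega_k>1$.

Equation \eqref{foc} also gives $\tau\omega_1|\hat w|\le Cn^{1/8}$, while $|\hat w|\ge c\sqrt n$. Moreover, $\tau>0$ forces $\|\hat w\|_\Omega<as_0$. We obtain the nonrandom inequalities
\[
\omega_k\ge cn^{3/8},\qquad s_0\ge c\sqrt n .
\]

The second inequality shows that $\cC$ and $\cC'$ agree on $\{|z|\le Cn^{1/8}\}$. Indeed, for each $w$, either $\pen(w)=\|w\|_\Omega$, or
\[
\pen(w)\ge s_0\ge|z|^2/2\ge\langle z,w\rangle-|w|^2/2 .
\]
The first inequality shows that, for such $z$, the coordinates outside $E$ contribute at most $Cn^{-1/8}$ to $z^\top\Omega^{-1}z$. So for $\mu$ as in \eqref{blind},
\begin{align*}
\PP(\mu+Z_\cW\in\cC)&\ge\PP(Z_E^\top\Omega^{-1}Z_E\le1-Cn^{-1/8})-o(1)\\
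&\ge\PP(Z_E^\top\Omega^{-1}Z_E\le1)-Cn^{-1/8}\sqrt k-o(1).
\end{align*}
The last step is Pinsker's inequality for a change of scale in dimension $k$. Since $\sqrt k\le Cn^{1/10}$ and $\cC\subset\cC'$, this proves \eqref{blind}.

Now use \eqref{bumps} with $J=2k$ and $\kappa=1$. The condition $(\Gamma\xi)_E=0$ consists of at most $k$ linear equations. An extreme point $\xi$ of the corresponding section of $[-1,1]^{2k}$ has at least $k$ coordinates equal to $\pm1$. For this point, $\Delta(\alpha^\xi)\ge ck^{-t}\ge cn^{-t/(2t+1)}$. Lemma \ref{l2} and \eqref{blind} give
\[
\PP_0(\hat w\ne0)+\PP_{\alpha^\xi}(\hat w=0)\ge1-o(1),
\]
which completes the proof. \hfill$\square$

\end{document}
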